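\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}[1]{\mathbb P\left(#1\right)}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian inequalities over connected Riemannian Lie groups]
{Gaussian Hoffmann-J{\o}rgensen and Khinchin--Kahane inequalities over all connected Riemannian Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

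\begin{abstract}
Khare showed that the Hoffmann-J{\o}rgensen inequality holds over every group with a left-invariant metric. That inequality gives tails of Poisson type, whereas over Banach spaces the theorems of Kwapie\'n and Fernique give Gaussian tails.

We prove a Gaussian form of the Hoffmann-J{\o}rgensen inequality over every connected Lie group with a left-invariant Riemannian metric. The factors need only be independent and square-integrable, their sizes are measured by their influence on the product, and the constant depends only on the group and its metric. We deduce the Khinchin--Kahane inequality with the optimal order $\sqrt p$ for factors taking two equally likely values, and a uniform Fernique theorem for continuous processes with independent increments. Over isometry groups of separable Hadamard spaces, the main inequality holds with an absolute constant.

We also show that left-invariance alone does not suffice. On every connected Lie group that is not nilpotent of step at most two, there is a continuous left-invariant metric, uniformly close to the Riemannian one, whose Khinchin--Kahane constants grow at least like $p^{3/5}$.
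\end{abstract}

\maketitle

\section{Introduction: Gaussian tails for left-invariant metrics}

The aim of this paper is to prove Gaussian tail estimates for products of independent random elements of an arbitrary connected Lie group, with distances measured by a left-invariant Riemannian metric. Khare and Rajaratnam \cite{KR1,KR2} began a program of extending inequalities for Banach space-valued sums to metric semigroups, and Khare \cite{Kh} carried it to all Lie groups. His estimates use only the triangle inequality and left-invariance, and give tails of Poisson type. We first fix the notation needed to go further.

\begin{definition}\label{Dsetup}
Let $G$ be a Polish group with a continuous left-invariant pseudometric $d$, and write $|g|:=d(e,g)$. Fix $z\in G$ and independent $G$-valued variables $X_1,\dots,X_n$ with $\E|X_j|^2<\infty$.
\begin{enumerate}
\item Set $S_j:=X_1\cdots X_j$ and
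\[
F_j:=d(z,S_j),\quad U_n:=\max_{1\leq j\leq n}F_j,\quad
M_n:=\max_{1\leq j\leq n}|X_j|,\quad \sigma:=\|F_n\|_2 .
\]
\item Let $\mu_j$ be the law of $T_j:=X_{j+1}\cdots X_n$, with $T_n:=e$, and let $x\mu_j$ be the law of $xT_j$. The \textit{influence} of $X_j$ is the random variable
\[
J_j:=W_1(X_j\mu_j,\mu_{j-1}).
\]
Here $W_1$ is the Wasserstein distance, the infimum of the expected distance over all couplings.
\item For a nonnegative sequence $\xi=(\xi_1,\dots,\xi_n)$, let $\Sigma_K(\xi)$ be the sum of its $K$ largest terms (of all terms, if $K>n$).
\end{enumerate}
\end{definition}

\begin{remark}
If $d$ is bi-invariant then $J_j\leq|X_j|+\E|X_j|$, so that small factors have a small effect on $S_n$. This fact underlies the martingale and isoperimetric methods over Banach spaces \cite[Chapters 4 and 6]{LT}. If $d$ is only left-invariant, then replacing $X_j$ by $X_j'$ moves $S_n$ by $|T_j^{-1}X_j^{-1}X_j'T_j|$. This can be comparable to $|S_n|$, even in the group of motions of the plane.
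\end{remark}

Our main result, Theorem~\ref{Tmain}, says that over every connected Lie group with a left-invariant Riemannian metric,
\[
F_n\leq C\big(\sqrt K\,\sigma+\Sigma_K(\xi)\big)
\quad\text{with probability at least }1-e^{-K},
\]
for certain independent variables $0\leq\xi_j\leq J_j$ with $\sum_j\E\xi_j^2\leq\sigma^2$. The Hoffmann-J{\o}rgensen inequality has a similar shape, with $K/\log K$ in place of $\sqrt K$. The group need not be amenable, unimodular or linear. The factors need not be identically distributed, symmetric or centered, and $C$ does not depend on their laws. Section~\ref{Sapp} deduces the theorems of Kwapie\'n and Fernique in this setting.

It is natural to ask, in the spirit of \cite{Kh}, whether such results hold for every left-invariant metric. Section~\ref{Scounter} gives a negative answer: \textit{unless the connected Lie group is nilpotent of step at most two, a uniformly small perturbation of its metric destroys the Gaussian estimate.}

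\section{The Gaussian Hoffmann-J{\o}rgensen inequality}

\subsection{The inequality, following previous variants}

We recall three results, and then state ours. The first is the form of the Hoffmann-J{\o}rgensen inequality due to Hitczenko and Montgomery-Smith. It was extended to bi-invariant metrics in \cite{KR1}, and to left-invariant metrics in \cite{Kh}.

\begin{theorem}[\cite{HM,KR1,Kh}]\label{Thj}
If $d$ is a left-invariant metric, then for all integers $K\geq1$ and all $s,t>0$,
\[
\bp{U_n>2Kt+(K-1)s}\leq\frac1{K!}
\left(\frac{\bp{U_n>t}}{\bp{U_n\leq t}}\right)^K+\bp{M_n>s}.
\]
\end{theorem}

For Rademacher sums over Banach spaces, the true decay is $e^{-cK^2}$ instead of $1/K!$. This is Kwapie\'n's sharpening of Kahane's inequality.

\begin{theorem}[{\cite{Kw}; see \cite[Theorem 4.7]{LT}}]\label{Tkw}
There is an absolute constant $C$ such that for all vectors $x_j$ in a Banach space and independent uniform signs $\epsilon_j$,
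\[
\Big(\E\Big\|\sum_j\epsilon_jx_j\Big\|^p\Big)^{1/p}
\leq C\sqrt p\;\E\Big\|\sum_j\epsilon_jx_j\Big\|,\qquad\forall p\geq1.
\]
\end{theorem}

Over non-abelian groups, Gaussian bounds have mainly been studied for a fixed random walk. After work of Hebisch--Saloff-Coste \cite{HSC} and Alexopoulos \cite{Al} in polynomial growth, Brieussel, Tessera and Zheng recently showed:

\begin{theorem}[{\cite[Corollary 1.9]{BTZ}}]\label{Tbtz}
Let $G$ be a connected amenable Lie group with a left-invariant Riemannian metric, and let $z=e$. If the $X_j$ have a common centered, compactly supported law $\mu$, then $\|U_n\|_p\leq C_\mu\sqrt{pn}$ for all $n$ and all $p\geq2$.
\end{theorem}

Here is our main result. A \textit{Hadamard space} is a complete CAT(0) space.

\begin{theorem}\label{Tmain}
(Notation as in Definition~\ref{Dsetup}.) Suppose one of the following holds.
\begin{enumerate}[(a)]
\item $G$ is a connected Lie group, and $d$ is a left-invariant Riemannian distance.
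\item $d(g,h)=d_Y(go,ho)$ for a continuous isometric action of $G$ on a separable Hadamard space $Y$, and a point $o\in Y$.
\item $G$ is locally compact, $d$ is a proper metric inducing its topology, and left Haar measure is doubling at all radii, with constant $D$.
\end{enumerate}
Then there are Borel functions $\xi_j=\xi_j(X_j)$ such that $0\leq\xi_j\leq J_j$, $\sum_j\E\xi_j^2\leq\sigma^2$, and
\begin{equation}\label{Emain}
\bp{\max_{1\leq j\leq n}|F_j-\E F_j|>
C\big(\sqrt K\,\sigma+\Sigma_K(\xi)\big)}\leq e^{-K},
\qquad\forall K\in\mathbb Z_{>0}.
\end{equation}
The constant $C$ depends only on $(G,d)$ in case (a), is absolute in case (b), and depends only on $D$ in case (c).
\end{theorem}

Since $\E F_n\leq\sigma$ and $\Sigma_K(\xi)\leq K\max_jJ_j$, we obtain in particular
\[
\bp{F_n>(C+1)(\sqrt K\,\sigma+Ks)}\leq e^{-K}+\bp{\max_jJ_j>s},
\qquad\forall s\geq0.
\]

\subsection{Additional previous work, and sharpness}

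Neither of Theorems~\ref{Tbtz} and~\ref{Tmain} contains the other. The former identifies the scale $\sqrt n$ for its class of walks, with a constant that must depend on $\mu$. The latter does not compute $\sigma$, but applies uniformly to all square-integrable independent factors, over all connected Lie groups. Variants of the Khinchin--Kahane inequality over abelian metric groups appear in \cite{KR2}, and concentration inequalities for random walks on hyperbolic spaces in \cite{AS}.

The proof draws on several known ideas. Centering a product by inserting constants is classical (see \cite{Cs}), and our facts about barycenters come from \cite{St}. Maps into Hilbert space adapted to a single scale were combined with martingales in \cite{DLP}. Entropy increments were used to bound total variation distances in \cite{EK,BDKY}. The treatment of an exponentially distorted subgroup follows \cite{Gu2,Th,BTZ}.

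\begin{remark}
The order $\sqrt K$ is optimal over every Lie group of positive dimension: take $X_j=\exp(\epsilon_jx)$ and let $x\to0$.

Moreover, $J_j$ cannot be replaced by $|X_j|$. In the group of motions of the plane, take $z=e$ and $m$ blocks of factors. Block $b$ consists of $L$ unit translations in the direction $((-1)^b,0)$, a half-turn performed with probability $1/m$, and $L$ unit translations back. The $|X_j|$ are bounded and $\sigma=O(L)$. If exactly $k$ half-turns occur, in blocks of alternating parity, then $S_n$ moves the origin by $2kL$. For large $m$ this has probability $e^{-O(k\log k)}$. Taking $k$ and then $L$ large, we see that \eqref{Emain} cannot hold with $\xi_j\leq|X_j|$.
\end{remark}

\subsection{The proofs: Hadamard spaces and doubling groups}

We begin with a centering that works for every $d$. By Fubini's theorem, for $0<j<n$ there is $s_j\in G$ with $\E\,d(z,s_jT_j)^2\leq\sigma^2$. Put
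\[
a_0:=z,\qquad a_j:=s_j^{-1}z,\qquad a_n:=e,\qquad
\hat X_j:=a_{j-1}^{-1}X_ja_j .
\]
Then $\hat T_j=a_j^{-1}T_j$, so $\E|\hat T_j|^2\leq\sigma^2$ for all $j$. The influences are unchanged, by left-invariance. Also $F_j=|\hat S_ja_j^{-1}|$ differs from $|a_j|$ by at most $|\hat S_j|$, and $\hat S_j=\hat T_0\hat T_j^{-1}$. Hence
\[
|F_j-\E F_j|\leq|\hat S_j|+2\sigma .
\]
The case $\sigma=0$ is now trivial. Dropping the hats, we assume for the rest of this section that $\sigma>0$ and
\begin{equation}\label{Ecent}
\E|T_j|^2\leq\sigma^2,\qquad 0\leq j\leq n.
\end{equation}

Constants below depend only on the data allowed in Theorem~\ref{Tmain}, and $C$ may change from line to line. Call nonnegative variables $\xi_j=\xi_j(X_j)$ \textit{admissible} if $\xi_j\leq AJ_j$ and $\sum_j\E\xi_j^2\leq A\sigma^2$ for a constant $A$. Call a real variable $V$ \textit{controlled} if, for some constant $A$ and some admissible $\xi$,
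\[
\bp{V>A\sqrt K\,\sigma+\Sigma_K(\xi)}\leq Ae^{-K},
\qquad\forall K\in\mathbb Z_{>0}.
\]
Sums and positive constant multiples of controlled variables are controlled. To prove Theorem~\ref{Tmain}, \textit{it suffices to show that $\max_k|S_k|$ is controlled.} Indeed, one then rescales $\xi$, replaces $K$ by a fixed multiple $mK$, and uses $\Sigma_{mK}\leq m\Sigma_K$.

Write $S_{i,k}:=X_{i+1}\cdots X_k$, and let $\F_k$ be generated by $X_1,\dots,X_k$. Since $S_{i,k}=T_iT_k^{-1}$, we have $|S_{i,k}|\leq\E[\,|T_i|\mid\F_k]+\sigma$. Doob's inequality gives
\begin{equation}\label{Edoob}
\Big\|\max_{k\geq i}|S_{i,k}|\Big\|_2\leq3\sigma,
\qquad\text{and so}\qquad\|M_n\|_2\leq6\sigma .
\end{equation}

Next, the large jumps $\beta_j:=|X_j|\one_{|X_j|>12\sigma}$ are admissible. Testing $W_1$ against the function $|\cdot|$ gives $|X_j|\leq J_j+2\sigma$, so $\beta_j\leq2J_j$. Moreover,
\[
M_n^2\geq\sum_j\beta_j^2\one_{\beta_1=\cdots=\beta_{j-1}=0},
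\qquad\bp{M_n\leq12\sigma}\geq3/4,
\]
whence $\sum_j\E\beta_j^2\leq48\sigma^2$.

\begin{lemma}\label{Lreal}
Let $\xi$ be admissible. Suppose $y_j$ is $\F_j$-measurable, $|y_j|\leq\xi_j$, and $\E[y_j\mid\F_{j-1}]\leq\E\xi_j^2/\sigma$. Then $\sum_jy_j$ is controlled. In particular, $\sum_j\beta_j$ is controlled.
\end{lemma}

\begin{proof}
Let $\sum_j\E\xi_j^2\leq A\sigma^2$, with $A$ an integer. Put $t:=\sigma/\sqrt K$ and $y_j':=y_j\one_{\xi_j\leq t}$. Then $\E[y_j'\mid\F_{j-1}]\leq2\E\xi_j^2/t$. As $e^u\leq1+u+u^2$ for $|u|\leq1$, successive conditioning gives
\[
\E\exp\Big(\sum_jy_j'/t\Big)\leq
\exp\Big(3\sum_j\E\xi_j^2/t^2\Big)\leq e^{3AK}.
\]
The number $\nu$ of indices with $\xi_j>t$ is a sum of independent indicators, with mean at most $AK$. Thus $\E e^\nu\leq e^{2AK}$. By Markov's inequality, with probability at least $1-2e^{-K}$,
\[
\sum_jy_j\leq(3A+1)\sqrt K\,\sigma+(2A+1)\Sigma_K(\xi).\qedhere
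\]
\end{proof}

The next result proves case (b), and is needed again for case (a).

\begin{prop}\label{Phad}
Suppose $G$ acts continuously by isometries on a separable Hadamard space $Y$, and $d_Y(o,go)\leq|g|$ for all $g$. Then $\max_kd_Y(o,S_ko)$ is controlled, with absolute constants.
\end{prop}

\begin{proof}
Let $b_j$ be the barycenter of $T_jo$, and $v_j:=\E\,d_Y(b_j,T_jo)^2$. We use two facts \cite[Proposition 4.4 and Theorem 6.3]{St}: the barycenter map is $1$-Lipschitz for $W_1$, and
\[
\E\,d_Y(y,T_ko)^2\geq v_k+d_Y(y,b_k)^2,\qquad\forall y\in Y.
\]
Taking $y=o$ gives $v_k\leq\sigma^2$ and $d_Y(o,b_k)\leq\sigma$. Put $Z_k:=S_kb_k$. For $i\leq k$, the distance $d_Y(Z_i,Z_k)=d_Y(b_i,S_{i,k}b_k)$ depends only on $X_{i+1},\dots,X_k$. Condition on these variables and take $y=S_{i,k}^{-1}b_i$, to get
\begin{equation}\label{Evar}
\E\,d_Y(Z_i,Z_k)^2\leq v_i-v_k .
\end{equation}
Thus $v_k$ is non-increasing, and $\xi_j:=d_Y(b_{j-1},X_jb_j)=d_Y(Z_{j-1},Z_j)$ is admissible.

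Let $t:=\sigma/\sqrt K$, and suppose $i\leq m$ and $v_i-v_m\leq t^2$. By \eqref{Evar}, $\bp{d_Y(Z_k,Z_m)>3t}\leq1/9$ for $i\leq k\leq m$. Decomposing according to the first $k$ with $d_Y(Z_i,Z_k)>6t$, as in Ottaviani's inequality, gives
\begin{equation}\label{Eott}
\bp{\max_{i\leq k\leq m}d_Y(Z_i,Z_k)>6t\ \Big|\ \F_i}
\leq\frac{1/9}{8/9}=\frac18 .
\end{equation}

Starting from $\tau_0:=0$, let the \textit{stop} $\tau_{l+1}$ be the first $k\in(\tau_l,n]$, if any, such that
\[
v_{\tau_l}-v_k>t^2\qquad\text{or}\qquad d_Y(Z_{\tau_l},Z_k)>6t.
\]
Call the stop \textit{fast} if the first condition fails. At most $K$ stops are not fast. By \eqref{Eott}, the conditional probability that the next stop exists and is fast is at most $1/8$. Hence the probability of at least $3K$ stops is at most $2^{3K}8^{-2K}=8^{-K}$. Outside this event,
\[
\max_kd_Y(o,S_ko)\leq2\sigma+\max_kd_Y(Z_0,Z_k)
\leq2\sigma+18\sqrt K\,\sigma+3\Sigma_K(\xi).\qedhere
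\]
\end{proof}

Our second tool needs Hilbert space geometry only at the scale $\sigma$. Given a bounded $1$-Lipschitz map $\Phi$ from $G$ to a separable real Hilbert space, define
\[
\Delta_j(g,x):=\int\Phi(gxy)\,\mu_j(dy)-\int\Phi(gy)\,\mu_{j-1}(dy).
\]
Then $\E\Delta_j(g,X_j)=0$ and $\|\Delta_j(g,X_j)\|\leq J_j$ for every $g$. By \eqref{Ecent} and the orthogonality of martingale differences,
\begin{equation}\label{Eorth}
\sum_j\E\|\Delta_j(S_{j-1},X_j)\|^2
=\E\|\Phi(S_n)-\E\Phi(S_n)\|^2\leq\sigma^2 .
\end{equation}

\begin{prop}\label{Philb}
Let $\Phi$ be as above, and let $\ell:G\to[0,\infty)$ be Borel. Suppose that for a constant $A$ and all $g,h\in G$:
\begin{enumerate}[(i)]
\item $\ell(gh)\leq\ell(g)+\ell(h)+A\sigma$ and $\ell(g)\leq A(|g|+\sigma)$;
\item $\|\Phi(g)\|\leq A\sigma$, and $\|\Phi(g)-\Phi(e)\|\leq3\sigma$ implies $\ell(g)\leq A\sigma$;
\item the variables $\xi_j:=\sup_g\|\Delta_j(g,X_j)\|$ satisfy $\sum_j\E\xi_j^2\leq A\sigma^2$.
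\end{enumerate}
Then $\max_k\ell(S_k)$ is controlled.
\end{prop}

\begin{proof}
By continuity, the supremum in (iii) may be taken over a countable set. So $\xi$ is admissible, and $\xi_j\leq2A\sigma$. For $i\leq k$, put
\[
V_{i,k}:=\sum_{j=i+1}^k\Delta_j(S_{i,j-1},X_j)
=\int\Phi(S_{i,k}y)\,\mu_k(dy)-\int\Phi\,d\mu_i .
\]
By \eqref{Ecent}, this is within $2\sigma$ of $\Phi(S_{i,k})-\Phi(e)$. Therefore
\begin{equation}\label{Esmall}
\|V_{i,k}\|\leq\sigma\quad\implies\quad\ell(S_{i,k})\leq A\sigma .
\end{equation}

Let $\tau_0:=0$, and let $\tau_{l+1}$ be the first $k\in(\tau_l,n]$, if any, with $\|V_{\tau_l,k}\|>\sigma$. Let $N$ be the number of these stops. Each $S_k$ is a product of at most $N$ factors $X_{\tau_l}$ and at most $N+1$ factors to which \eqref{Esmall} applies. By (i),
\[
\max_k\ell(S_k)\leq C(N+1)\sigma+A\sum_j\beta_j .
\]

It remains to control $N\sigma$. Given $j$, let $i$ be the largest $\tau_l$ smaller than $j$, which is $\F_{j-1}$-measurable. With $\Delta:=\Delta_j(S_{i,j-1},X_j)$, set
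\[
y_j:=\frac{\|V_{i,j}\|^2-\|V_{i,j-1}\|^2}{\sigma}
=\frac{2\langle V_{i,j-1},\Delta\rangle+\|\Delta\|^2}{\sigma}.
\]
Since $\|V_{i,j-1}\|\leq\sigma$, we have $|y_j|\leq(2+2A)\xi_j$. Also $\E[y_j\mid\F_{j-1}]\leq\E\xi_j^2/\sigma$. Finally, $\sum_jy_j\geq N\sigma$ by telescoping. Now apply Lemma~\ref{Lreal}.
\end{proof}

To construct $\Phi$, let $Q$ be a locally compact group with left Haar measure $m$ and left regular representation $\lambda$. Let $\ell_Q$ be a Borel length function on $Q$, with balls $B(r):=\{\ell_Q\leq r\}$. Suppose that $0<m(B(R))\leq D\,m(B(R/2))<\infty$, and define
\[
\varphi:=\big(2m(B(R))\big)^{-1/2}\,(R-\ell_Q)_+\in L^2(Q).
\]
The translate of $(R-\ell_Q)_+$ by $q$ differs from it by at most $\ell_Q(q)$ pointwise. If $\ell_Q(q)\geq2R$, the two functions are nonzero on disjoint sets. Hence
\begin{equation}\label{Ebump}
\begin{gathered}
\|\varphi\|\leq R,\qquad\|\lambda(q)\varphi-\varphi\|\leq\ell_Q(q),\\
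\ell_Q(q)\geq2R\quad\implies\quad
\|\lambda(q)\varphi-\varphi\|\geq R/(2\sqrt D).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Tmain}(c)]
Take $Q=G$, $\ell=\ell_Q=|\cdot|$, $R=8\sqrt D\,\sigma$, and $\Phi(g)=\lambda(g)\varphi$. Conditions (i) and (ii) of Proposition~\ref{Philb} follow from the triangle inequality and \eqref{Ebump}. As $\Delta_j(g,x)=\lambda(g)\Delta_j(e,x)$, its norm does not depend on $g$. So (iii) follows from \eqref{Eorth}.
\end{proof}

\subsection{The proof for all connected Lie groups}

We use the following three structural results. Here $G$ is as in Theorem~\ref{Tmain}(a).
\begin{enumerate}[(S1)]
\item (Cornulier \cite[\S6]{Co}, extending work of Guivarc'h and Osin.) $G$ has a closed connected normal subgroup $\mathcal E$, its \textit{exponential radical}, such that $G/\mathcal E$ is locally isomorphic to the direct product of a semisimple group and a group of polynomial growth. It is strictly exponentially distorted: for $x\in\mathcal E$, the quantities $1+|x|$ and $\log(2+|x|_{\mathcal E})$ are comparable, where $|\cdot|_{\mathcal E}$ is an intrinsic Riemannian length. Consequently,
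\begin{equation}\label{Eultra}
|x_1\cdots x_r|\leq C\big(1+\log r+\max_l|x_l|\big),
\qquad\forall x_1,\dots,x_r\in\mathcal E.
\end{equation}

\item (Chatterji--Mislin--Pittet--Saloff-Coste \cite[Theorem 1.1]{CMPS}.) Every integral Borel cohomology class of a connected semisimple Lie group $H$ has a bounded Borel representative. Since $\pi_1(H)$ is finitely generated abelian, the universal covering of $H$ therefore has a Borel section $\rho$ such that $\rho(hh')^{-1}\rho(h)\rho(h')$ takes finitely many values.

\item (Guivarc'h \cite{Gu1}; Breuillard \cite[Theorem 1.1]{Br}.) Polynomial growth passes to quotients, and for connected Lie groups it depends only on the Lie algebra. In a compactly generated locally compact group of polynomial growth, the word ball of radius $r$ has volume asymptotic to $cr^a$, for some $c>0$ and $a\geq0$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{Tmain}(a)]
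Haar measure on $G$ is doubling for radii at most $1$, say with constant $D_0$. The proof of case (c) uses doubling only at the radius $R$. So it applies if $\sigma\leq\sigma_0:=1/(8\sqrt{D_0})$. Assume henceforth that $\sigma>\sigma_0$; additive constants can then be absorbed into multiples of $\sigma$.

\smallskip\noindent\textbf{Step 1: Splitting the length on $G/\mathcal E$.}
Write $\bar g$ for the image of $g$ in $\bar G:=G/\mathcal E$, and $|\bar g|:=\min_{x\in\mathcal E}|gx|$. By (S1) and (S3),
\[
\bar G=(L\times P)/\Gamma,
\]
where $L$ and $P$ are simply connected, $L$ is semisimple, $P$ has polynomial growth, and $\Gamma$ is discrete and central. We absorb the compact factors of $L$ into $P$. Let
\[
H:=L/Z(L),\qquad Q:=(Z(L)\times P)/\Gamma,
\]
and let $\pi:G\to H$ be the natural map. Then $Q$ is the kernel of $\bar G\to H$, and it commutes with the image of $L$. As $Z(L)$ is finitely generated abelian, $Q$ is compactly generated of polynomial growth. Let $\ell_Q$ be the word length for a compact symmetric generating neighborhood of $e$ in $Q$. By (S3), it is doubling at all radii $R\geq2$, with some constant $D$.

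Compose the section in (S2) with $L\to\bar G$, still calling it $\rho$, and define
\[
\Psi(g):=\rho(\pi(g))^{-1}\bar g\in Q,\qquad\ell(g):=\ell_Q(\Psi(g)).
\]
Since $Q$ commutes with $\rho(H)$, there is a finite central set $\Omega\subseteq Q$ such that
\begin{equation}\label{Equasi}
\rho(hh')\in\rho(h)\rho(h')\Omega,\qquad
\Psi(gg')\in\Psi(g)\Psi(g')\Omega .
\end{equation}
Both maps are bounded on compact sets. Indeed, being Borel, each is bounded on some set $B$ of positive Haar measure. By \eqref{Equasi} it is bounded on every translate of $B\cdot B$, and this set has nonempty interior by Steinhaus' theorem.

Let $Y$ be the symmetric space of $H$, scaled so that $d_Y(o,\pi(g)o)\leq|g|$. It is a Hadamard space on which $H$ acts transitively and properly. Subdividing geodesics into steps of length at most $1$ and using \eqref{Equasi}, we get $|\rho(h)|\leq C(1+d_Y(o,ho))$ and
\begin{equation}\label{Esplit}
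\ell(g)\leq C(1+|g|),\qquad
|\bar g|\leq C\big(1+d_Y(o,\pi(g)o)+\ell(g)\big).
\end{equation}

\smallskip\noindent\textbf{Step 2: The map $\Phi$.}
We will apply Proposition~\ref{Philb} to $\ell$. Condition (i) follows from \eqref{Equasi} and \eqref{Esplit}. For $R\geq2$, take $\varphi\in L^2(Q)$ as in \eqref{Ebump}, and put $\Phi_0(g):=\lambda(\Psi(g))\varphi$. Then for all $g,u\in G$,
\begin{equation}\label{Edefect}
\|\Phi_0(gu)-\lambda(\Psi(g))\Phi_0(u)\|\leq C,\qquad
\|\Phi_0(gu)-\Phi_0(g)\|\leq C(1+|u|),
\end{equation}
with $C$ independent of $R$. Fix a smooth, compactly supported probability density $\psi$ for the left Haar measure $du$ on $G$, and let
\[
\Phi_1(g):=\int\Phi_0(gu)\psi(u)\,du .
\]
By \eqref{Edefect}, $\|\Phi_1(g)-\Phi_0(g)\|\leq C$. For $|x|\leq1$,
\[
\Phi_1(gx)-\Phi_1(g)
=\int\big(\Phi_0(gu)-\Phi_0(g)\big)\big(\psi(x^{-1}u)-\psi(u)\big)\,du
\]
has norm at most $C_1|x|$, with $C_1$ independent of $R$. As $d$ is geodesic, $\Phi:=\Phi_1/C_1$ is $1$-Lipschitz. If $\ell(g)\geq2R$, then
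\[
C_1\|\Phi(g)-\Phi(e)\|\geq R/(2\sqrt D)-C .
\]
Thus (ii) holds once we fix $R:=C_2\sigma$, with $C_2$ a large enough constant.

\smallskip\noindent\textbf{Step 3: An entropy estimate.}
Since $\Psi$ need not be a homomorphism, $\|\Delta_j(g,x)\|$ may depend on $g$. To measure this dependence, define
\[
f_j(u):=\int\psi(y^{-1}u)\,\mu_j(dy),\qquad
\theta_j(x):=\int|f_j(x^{-1}u)-f_{j-1}(u)|\,du .
\]
Then $C_1\Delta_j(g,x)=\int\Phi_0(gu)\big(f_j(x^{-1}u)-f_{j-1}(u)\big)\,du$. By \eqref{Edefect},
\[
\|\Delta_j(g,x)-\lambda(\Psi(g))\Delta_j(e,x)\|\leq C\theta_j(x),
\]
and therefore
\begin{equation}\label{Esup}
\sup_g\|\Delta_j(g,X_j)\|\leq\|\Delta_j(S_{j-1},X_j)\|+2C\theta_j(X_j).
\end{equation}

Let $\Ent_j:=-\int f_j\log f_j\,du$. Balls in $G$ grow at most exponentially, so $\int e^{-a|u|}du<\infty$ for some constant $a$. The bound $f_j\leq\|\psi\|_\infty$, Gibbs' inequality, and \eqref{Ecent} give
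\[
-\log\|\psi\|_\infty\leq\Ent_j
\leq a\int|u|f_j(u)\,du+\log\int e^{-a|u|}du\leq C(1+\sigma).
\]
Now $f_{j-1}(u)=\E f_j(X_j^{-1}u)$, and left translation preserves entropy. Pinsker's inequality yields
\[
\E\,\theta_j(X_j)^2\leq
2\,\E\int f_j(X_j^{-1}u)\log\frac{f_j(X_j^{-1}u)}{f_{j-1}(u)}\,du
=2(\Ent_{j-1}-\Ent_j).
\]
Summing, $\sum_j\E\,\theta_j(X_j)^2\leq C(1+\sigma)\leq C\sigma^2$. Together with \eqref{Eorth} and \eqref{Esup}, this proves (iii). By \eqref{Esplit} and Propositions~\ref{Phad} and~\ref{Philb}, the variable $\bar U:=\max_k|\bar S_k|$ is controlled.

\smallskip\noindent\textbf{Step 4: Lifting to $G$.}
Let $\tau_0:=0$, and let $\tau_{l+1}$ be the first $k\in(\tau_l,n]$, if any, with $|S_{\tau_l,k}|>9\sigma$. By \eqref{Edoob}, there are fewer than $K$ stops with probability at least $1-9^{-K}$. On this event each $S_k$ can be written as $g_1\cdots g_r$, where $r\leq K$, $|g_l|\leq9\sigma+M_n$, and every $g_1\cdots g_l$ is one of the $S_j$.

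Choose $w_l\in g_1\cdots g_l\mathcal E$ with $|w_l|\leq\bar U$, and let $w_0:=e$. Then
\[
x_l:=w_{l-1}g_lw_l^{-1}\in\mathcal E,\qquad S_k=x_1\cdots x_rw_r .
\]
By \eqref{Eultra},
\[
\max_k|S_k|\leq C(1+\log K+\sigma+M_n+\bar U).
\]
Here $1+\log K\leq C\sqrt K\,\sigma$ and $M_n\leq12\sigma+\Sigma_K(\beta)$. So $\max_k|S_k|$ is controlled, as required.
\end{proof}

\section{The theorems of Kwapie\'n and Fernique}\label{Sapp}

We return to the notation of Definition~\ref{Dsetup}. The first application is the counterpart of Theorem~\ref{Tkw}. Rademacher products $x_1^{\epsilon_1}\cdots x_n^{\epsilon_n}$ fall under the case $\alpha=1/2$.

\begin{theorem}[Khinchin--Kahane inequality]\label{Tkk}
Let $(G,d)$ be as in Theorem~\ref{Tmain}. Suppose each $X_j$ takes finitely many values, each with probability at least $\alpha>0$. Then for all $p\geq1$,
\[
\|F_n\|_p\leq C_\alpha\sqrt p\;\E F_n,\qquad
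\|U_n\|_p\leq C_\alpha\sqrt p\;\E U_n,
\]
where $C_\alpha$ depends only on $\alpha$ and on the constant in \eqref{Emain}.
\end{theorem}

\begin{proof}
Almost surely $\xi_j^2\leq\E\xi_j^2/\alpha$, so $\Sigma_K(\xi)\leq\sqrt{K/\alpha}\,\sigma$ by Cauchy--Schwarz. Integrating \eqref{Emain},
\[
\Big\|\max_j|F_j-\E F_j|\Big\|_p\leq C\sqrt{p/\alpha}\;\sigma .
\]
In particular, $\|F_n\|_4\leq C\sigma/\sqrt\alpha$. H\"older's inequality $\sigma^3\leq\|F_n\|_1\|F_n\|_4^2$ now gives $\sigma\leq C\alpha^{-1}\E F_n$. Both assertions follow.
\end{proof}

For example, let $\alpha=1/2$ and $p=n$. Among the $2^n$ products formed by choosing each factor from a given pair, the largest length is at most $C\sqrt n$ times the average length.

As another example, $GL_N(\mathbb R)$ acts on the Hadamard space of positive definite matrices. So Theorem~\ref{Tkk} holds for the length $|g|=(\sum_i\log^2s_i(g))^{1/2}$, where the $s_i(g)$ are the singular values, with a constant independent of $N$.

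The second application parallels Fernique's theorem on Gaussian vectors (see \cite[Chapter 3]{LT}, and \cite{FO} for a version for rough paths). It covers every left-invariant diffusion on $G$. The generator may be degenerate, time-dependent, and unrelated to the metric.

\begin{theorem}[Uniform Fernique theorem]
Let $G$ be a connected Lie group with a left-invariant Riemannian distance $d$. There is $C=C(G,d)$ with the following property. If $(B_t)_{0\leq t\leq1}$ is a $G$-valued process with $B_0=e$, continuous paths, and independent increments $B_s^{-1}B_t$, then
\[
\|d(z,B_1)\|_p\leq C\sqrt p\;\E\,d(z,B_1)<\infty,
\qquad\forall z\in G,\ p\geq1.
\]
\end{theorem}

\begin{proof}
Take $X_j:=B_{(j-1)/n}^{-1}B_{j/n}$ with $n=2^m\to\infty$, so that $M_n\to0$ almost surely. Put $U:=\sup_t|B_t|$, and choose $a>0$ with $\bp{U>a}\leq1/2$. In the limit, Theorem~\ref{Thj} gives $\bp{U>K(2a+1)}\leq1/K!$. Hence $U$ has all moments.

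Let $R_t:=B_t^{-1}B_1$, and define
\[
\omega(r):=\E\sup\{|R_t^{-1}xR_t|:\ 0\leq t\leq1,\ |x|\leq r\}\leq r+4\E U .
\]
Since paths are compact, dominated convergence gives $\omega(r)\to0$ as $r\to0$. Coupling $X_j\mu_j$ and $\mu_{j-1}$ through a common copy of $T_j$ shows that
\[
\max_jJ_j\leq\omega(M_n)+\E\,\omega(M_n).
\]
As $M_n\leq2U$, the right side tends to $0$ almost surely. Neither $F:=d(z,B_1)$ nor $\sigma=\|F\|_2$ depends on $n$. So \eqref{Emain} yields $\bp{|F-\E F|>C\sqrt K\,\sigma}\leq e^{-K}$, and we conclude as in Theorem~\ref{Tkk}.
\end{proof}

\section{Left-invariance alone does not give Gaussian tails}\label{Scounter}

We end by examining the hypothesis on the metric. Given a left-invariant metric $d'$ on $G$, let $\kappa_{d'}(p)$ be the least constant such that
\[
\|d'(z,S_n)\|_p\leq\kappa_{d'}(p)\,\E\,d'(z,S_n)
\]
for all $z$, all $n$, and all independent $X_j$ that are each uniform on two points. By Theorem~\ref{Tkk}, $\kappa_d(p)\leq C\sqrt p$ if $d$ is Riemannian.

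\begin{theorem}\label{Tcounter}
Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and a left-invariant Riemannian distance $d$, and let $\varepsilon>0$. In each case below there is a continuous left-invariant metric $d'$, with $d\leq d'\leq d+\varepsilon$, that satisfies the stated bound for all $p\geq2$.
\begin{enumerate}
\item If $s\geq3$ is an integer and $(\ad x)^{s-1}\neq0$ for some $x\in\mathfrak g$, then $\kappa_{d'}(p)\geq c_s\,p^{s/(s+2)}$, with $c_s>0$. This applies with $s=3$ unless $G$ is nilpotent of step at most two.
\item If $G$ is not nilpotent, then $\kappa_{d'}(p)\geq c\,p/\log p$, with $c>0$ absolute.
\end{enumerate}
\end{theorem}

For $\delta\in\{0,1\}^n$, consider the word $W(\delta):=a_1^{\delta_1}\cdots a_n^{\delta_n}$. A word is a \textit{law} of $G$ if it equals $e$ for all $a_1,\dots,a_n\in G$. The key point is that $W(\one)$, where $\one:=(1,\dots,1)$, is not a short product of typical words.

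\begin{lemma}\label{Llaw}
Suppose $s\geq3$ and $(\ad x)^{s-1}\neq0$. Given an integer $r\geq1$, let
\[
m:=\lceil2s(8r)^{2/s}\rceil,\qquad n:=4rm .
\]
There is a set $\mathcal A\subseteq\{0,1\}^n$, of uniform measure at least $1-1/(4r)$, such that if $\delta^1=\one$ and $\delta^2,\dots,\delta^{2r}\in\mathcal A$, then $\prod_{l=1}^{2r}W(\delta^l)^{(-1)^l}$ is not a law of $G$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into $4r$ intervals $B$ of length $m$. Put
\[
Z_B(\delta):=m^{-1/2}\sum_{i\in B}(2\delta_i-1),\qquad\gamma:=(2s)^{s/2},
\]
and let $\mathcal A:=\{\delta:\sum_B|Z_B(\delta)|^s\leq8r\gamma\}$. Khinchin's inequality gives $\E Z_B^{2s}\leq\gamma^2$. So $\mathcal A$ has the stated measure, by Chebyshev's inequality.

Suppose the product is a law. Write $v_k:=(\delta_k^l)_{l\leq2r}\in\mathbb R^{2r}$, multiply such vectors coordinatewise, and define linear maps by
\[
\Lambda(v):=\sum_l(-1)^lv(l),\qquad
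(\mathcal Lv)(l):=\sum_{l'<l}(-1)^{l'}v(l')-\one_{l\text{ odd}}\,v(l).
\]
Substitute $a_k=\exp(y_kx)$ with $y_k\in\mathbb R$. Then replace $a_i$ by $\exp(tu)a_i$, where $u\in\mathfrak g$, and differentiate the law at $t=0$. An occurrence of $a_i$ after a prefix $g$ contributes $\Ad(g)u$, and an occurrence of $a_i^{-1}$ contributes $-\Ad(ga_i^{-1})u$. Therefore
\[
\sum_l(-1)^lv_i(l)\exp\big(w(l)\ad x\big)=0,\qquad
\text{where }w:=\sum_ky_k(\mathcal Lv_k+\one_{k<i}v_k).
\]
As the $y_k$ vary, $w$ ranges over a subspace $\mathcal W_i$ of $\mathbb R^{2r}$. Separating homogeneous parts and polarizing, we obtain
\begin{equation}\label{Epolar}
\Lambda(v_iw_1\cdots w_q)=0,\qquad
\forall\,0\leq q\leq s-1,\quad w_1,\dots,w_q\in\mathcal W_i .
\end{equation}

Call an index $k$ \textit{exceptional} if $v_k$ is not in the span of the later vectors $v_{k'}$. The exceptional vectors are linearly independent, so at least $2r$ intervals $B$ contain no exceptional index. Fix such a $B$.

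By downward induction, each $v_k$ with $k\in B$ lies in the span of the $v_{k'}$ with $k'>\max B$. Hence $\mathcal Lv_k\in\mathcal W_i$ for all $i,k\in B$. If moreover $k<i$, then $\mathcal Lv_k+v_k\in\mathcal W_i$, and so $v_k\in\mathcal W_i$. Thus \eqref{Epolar}, with $i=\max I$, gives
\[
\Lambda\Big(\prod_{k\in I}v_k\Big)=0
\qquad\text{for all }I\subseteq B\text{ with }1\leq|I|\leq s.
\]
This holds for empty $I$ too. It follows that $\sum_l(-1)^lZ_B(\delta^l)^s=0$, whence
\[
8r\gamma\leq m^{s/2}=Z_B(\one)^s\leq\sum_{l=2}^{2r}|Z_B(\delta^l)|^s .
\]
Summing over $2r$ such intervals gives $2r\cdot8r\gamma\leq(2r-1)\cdot8r\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcounter}]
If $(\ad x)^2=0$ for all $x$, then $[x,[y,u]]$ is alternating, so it vanishes by the Jacobi identity. This proves the last sentence of (1). In case (2), Engel's theorem provides $x$ with $\ad x$ not nilpotent, and at stage $r$ below we take $s:=\lceil\log(8r)\rceil$. In case (1), $s$ stays fixed. The integer $n=n(r)$ of Lemma~\ref{Llaw} then satisfies
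\begin{equation}\label{En}
n(r)\leq C_s\,r^{1+2/s}\ \text{ in case (1)},\qquad
n(r)\leq Cr\log(8r)\ \text{ in case (2)}.
\end{equation}

Let $\eta_r:=\varepsilon2^{-r}/r!$, so that $\sum_{i>r}i\eta_i\leq\eta_r$ for all $r\geq0$. We inductively construct continuous, symmetric, subadditive functions $\ell_r:G\to[0,r]$ with $\ell_r(e)=0$.

If a word is not a law, then its solution set is a proper analytic subset of the connected manifold $G^n$, and hence is null. So at stage $r$ we can choose $a_1,\dots,a_n$ satisfying no relations other than laws, and so close to $e$ that
\begin{equation}\label{Enear}
|g|+\sum_{i<r}\eta_i\ell_i(g)\leq\eta_r
\qquad\text{for all }g=W(\delta)^{-1}W(\delta').
\end{equation}
Fix $z\in W(\mathcal A)$, and let $\Omega:=W(\mathcal A)^{-1}W(\mathcal A)$. This is a finite symmetric set containing $e$, and Lemma~\ref{Llaw} gives $z^{-1}W(\one)\notin\Omega^{r-1}$. For $b>0$, define
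\[
\ell_r(g):=\min\Big\{r,\ \inf\Big(k+b\sum_{i=0}^k|u_i|\Big)\Big\},
\]
where the infimum is over all factorizations $g=u_0\omega_1u_1\cdots\omega_ku_k$ with $k\geq0$, $\omega_i\in\Omega$ and $u_i\in G$. This function is symmetric and subadditive. It is at most $b|g|$, hence continuous, and it is at most $1$ on $\Omega$. For large $b$ we have $\ell_r(z^{-1}W(\one))=r$, since otherwise letting $b\to\infty$ would put this element in $\Omega^{r-1}$. Fix such a $b$.

Now set
\[
d'(g,h):=d(g,h)+\sum_{r\geq1}\eta_r\ell_r(g^{-1}h).
\]
The series converges uniformly and is at most $\varepsilon$. With the data of stage $r$ and $\delta$ uniform, let $F:=d'(z,W(\delta))$. By \eqref{Enear} and the choice of the $\eta_i$,
\[
\E F\leq\eta_r\Big(2+1+\frac r{4r}\Big)\leq4\eta_r,
\qquad\|F\|_n\geq\tfrac12F(\one)\geq\tfrac12r\eta_r .
\]
Hence $\kappa_{d'}(p)\geq r/8$ for all $p\geq n(r)$. Since also $\kappa_{d'}\geq1$, both bounds follow from \eqref{En}.
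\end{proof}

\begin{remark}
We leave two questions open. Does $\kappa_{d'}(p)=O(\sqrt p)$ hold for every left-invariant metric on a two-step nilpotent group? Can the constant in Theorem~\ref{Tmain}(a) be chosen to depend only on $\dim G$?
\end{remark}

\end{document}
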